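# Teaching a Linear Behavior Cloning Agent to Be Almost Right

Claude

*Autonomous unpublished manuscript*

## Abstract

Bharti, Wright, Singla and Zhu showed that a smallest set of demonstrations teaching a policy exactly to a Linear Behavior Cloning (LBC) learner can be approximated within about $\ln|\mathcal A|$, whatever the feature dimension $d$. We determine what remains of this guarantee when the learner may err on a given fraction of the states. For every fixed $d\ge3$, the approximation threshold is

$$\Big\lfloor \frac{d-1}{2}\Big\rfloor\,\ln(|\mathcal S||\mathcal A|).$$

A randomized polynomial-time teacher attains this ratio up to lower-order terms, and improving it by any constant factor is NP-hard. The same threshold holds for teaching the learner to earn optimal return in a deterministic MDP. We also find the worst-case number of demonstrations for a fixed tolerance and many actions, including its leading constant. On the worst instances, an optimal teacher does asymptotically no better than random demonstrations.

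## 1 Motivation

An LBC learner may adopt any linear policy that agrees with the demonstrations it has seen. Bharti et al. [2] studied a teacher who must make every such policy correct in every state. They proved that this amounts to covering the extreme rays of a cone. A state covers at most $|\mathcal A|-1$ rays, so greedy set cover has ratio at most $1+\ln(|\mathcal A|-1)$ in every dimension.

In applications it is usually enough that the learner is right in most states, or that it completes its task. These goals can need far fewer demonstrations, so an exact teacher is no longer near-optimal for them. **Does the dimension-free guarantee survive when the learner only has to be almost right?** We show that it fails from dimension five on, and we identify the exact loss.

**Example 1 (Two dials).** Suppose the learner's weights include two points of the plane, each confined to an $m$-gon. Moving either point into a corner causes some mistakes. An exact teacher has $2m$ corners to cut off. A tolerant teacher may leave corners in place, but must break up every *pair* of corners whose mistakes together exceed the tolerance. There can be $m^2$ such pairs, which suggests a ratio of $2\ln m$. Sections 3.3 and 3.4 turn this count into a hardness proof for any number of dials.

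**Our Contributions:** Write $r=\lfloor (d-1)/2\rfloor$ and $N=|\mathcal S||\mathcal A|$, and fix $d\ge3$.

1. Our main result is that tolerant teaching is NP-hard to approximate within $(1-\eta)\,r\ln N$ for every $\eta>0$ (Theorem 2).
2. A ratio of $(1+o(1))\,r\ln N$ is achievable (Theorem 1). Both results extend to teaching for optimal return (Corollary 1).
3. For a fixed tolerance $\varepsilon$ and $|\mathcal A|\to\infty$, the worst-case number of demonstrations is $(1+o(1))\,r\ln|\mathcal A|\big/\ln\frac1{1-\varepsilon}$ (Theorem 3).

Known results on set cover place the coefficient of $\ln N$ between $1$ and $d-1$; see Section 5.

## 2 Problem Formulation

### 2.1 The Learner

We use the model of [2]. An instance consists of finite sets $\mathcal S$ and $\mathcal A$ with $|\mathcal A|\ge2$, features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, and a target policy $\pi^\dagger$. In computational statements the features are rational. For $b\ne\pi^\dagger(s)$ put $\psi_{sb}=\phi(s,\pi^\dagger(s))-\phi(s,b)$.

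**Assumption 1 (Realizability).** Some $w^\dagger$ satisfies $\langle w^\dagger,\psi_{sb}\rangle>0$ for all $s$ and all $b\neq\pi^\dagger(s)$.

A learner with weights $w$ may play any action maximizing $\langle w,\phi(s,a)\rangle$. The states in which it can deviate from the target form the set

$$\mathrm{Err}(w)=\{s:\ \langle w,\psi_{sb}\rangle\le0\text{ for some }b\ne\pi^\dagger(s)\}.$$

After seeing $\pi^\dagger$ on $T\subseteq\mathcal S$, the learner picks an arbitrary member of the open cone

$$\mathrm{VS}(T)=\{w:\mathrm{Err}(w)\cap T=\emptyset\}.$$

### 2.2 The Teacher

The teacher is given the instance and a tolerance $\varepsilon\in[0,1)$. As in [2], it demonstrates only target actions.

**Definition 1.** A vector $w$ is *bad* if $|\mathrm{Err}(w)|>\varepsilon|\mathcal S|$. A set $T$ is an *$\varepsilon$-teaching set* if $\mathrm{VS}(T)$ contains no bad vector. The least size of such a set is $\mathrm{TD}_\varepsilon$.

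Thus $\mathrm{TD}_0$ is the teaching dimension of [2]. Throughout, $d\ge3$ is fixed, and constants in $O_d(\cdot)$ depend only on $d$.

## 3 Algorithm and Analysis

### 3.1 Teaching as a Hitting Set Problem

A set $T$ is an $\varepsilon$-teaching set exactly when it meets $\mathrm{Err}(w)$ for every bad $w$. The set $\mathrm{Err}(w)$ is constant on each face of the arrangement of the hyperplanes $\psi_{sb}^\perp$. There are $O_d(N^{d-1})$ faces, and they can be listed in polynomial time. We can therefore test a proposed teaching set efficiently, and we can solve the relaxation

$$\tau=\min\Big\{\sum_s x_s:\ x\ge0,\ \ \sum_{s\in \mathrm{Err}(w)}x_s\ge1\ \text{ for all bad }w\Big\}.\tag{1}$$

Since $w=0$ is bad, $1\le\tau\le\mathrm{TD}_\varepsilon$.

To replace the exponent $d-1$ by $r$, we cover the version space by simplicial cones. For a tuple $c$ of vectors, let $\mathrm{Conf}(c)$ be the set of states $s$ with $\langle v,\psi_{sb}\rangle<0$ for some $v$ in $c$ and some $b$. The following lemma is proved in the appendix.

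**Lemma 1.** Let $\beta=d^2$. One can assign to every nonempty $T\subseteq\mathcal S$ a set $\mathcal C(T)$ of $d$-tuples of vectors with the following properties.

1. $\mathrm{Conf}(c)\cap T=\emptyset$ for all $c\in\mathcal C(T)$. For every $w\in\mathrm{VS}(T)$, some $c\in\mathcal C(T)$ has $\mathrm{Err}(w)\subseteq\mathrm{Conf}(c)$.
2. $|\mathcal C(T)|=O_d\big((|T||\mathcal A|)^r\big)$.
3. For every $c\in\mathcal C(T)$ there is a nonempty $T_0\subseteq T$ with $|T_0|\le\beta$ such that $c\in\mathcal C(T')$ whenever $T_0\subseteq T'\subseteq T$.

**Lemma 2 (Random Demonstrations).** Let $\mu$ be a distribution on $\mathcal S$, let $\alpha\in(0,1]$, and put $t_0=\lceil2\beta/\alpha\rceil$. Let $T$ consist of $t>t_0$ independent draws from $\mu$. Then

$$\Pr\big[\exists w\in\mathrm{VS}(T):\mu(\mathrm{Err}(w))\ge\alpha\big]\le O_d(1)\,(\alpha t)^\beta\,(|\mathcal A|/\alpha)^r\,(1-\alpha)^{t-t_0}.$$

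*Proof.* For $I\subseteq[t]$, let $T_I$ be the set of states drawn at the positions in $I$. Let $\Xi$ count the pairs $(I,c)$ such that $|I|=t_0$, $c\in\mathcal C(T_I)$, $\mu(\mathrm{Conf}(c))\ge\alpha$, and no draw outside $I$ lies in $\mathrm{Conf}(c)$. Conditioning on the draws in $I$ and using Lemma 1(2) gives

$$\mathbb E\,\Xi\le\binom t{t_0}\,O_d\big((t_0|\mathcal A|)^r\big)\,(1-\alpha)^{t-t_0}.$$

Suppose the event in the lemma occurs. By Lemma 1(1), some $c\in\mathcal C(T)$ has $\mu(\mathrm{Conf}(c))\ge\alpha$, and no draw lies in $\mathrm{Conf}(c)$. By Lemma 1(3), there are $\beta$ positions such that $c\in\mathcal C(T_I)$ for every $I$ containing them. Hence $\Xi\ge\binom{t-\beta}{t_0-\beta}$.

Markov's inequality finishes the proof, because $t_0\le3\beta/\alpha$ and

$$\binom t{t_0}\Big/\binom{t-\beta}{t_0-\beta}\le\Big(\frac t{t_0-\beta}\Big)^\beta\le(\alpha t)^\beta.\qquad\square$$

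### 3.2 The Teaching Algorithm

> **Algorithm 1: Teach by Reweighted Sampling**
>
> 1. List the sets $\mathrm{Err}(w)$ of the bad vectors and solve (1), obtaining $x$ and $\tau$.
> 2. Put $\Lambda=r\ln(\tau|\mathcal A|)+c_d\ln\ln(3\tau|\mathcal A|)$, where $c_d$ is a sufficiently large constant.
> 3. Draw $t=\lceil2\beta\tau\rceil+\lceil\tau\Lambda\rceil$ states independently from $\mu=x/\tau$.
> 4. If they form an $\varepsilon$-teaching set, demonstrate them. Otherwise repeat step 3.

**Theorem 1 (Approximation).** Algorithm 1 runs in expected polynomial time. It returns an $\varepsilon$-teaching set of size at most

$$\big(r\ln N+O_d(\ln\ln 3N)\big)\,\mathrm{TD}_\varepsilon.$$

*Proof.* Every bad $w$ has $\mu(\mathrm{Err}(w))\ge1/\tau$. Also $t\le\tau(\Lambda+2\beta+2)$. By Lemma 2 with $\alpha=1/\tau$, a round fails with probability at most

$$O_d(1)\,(\Lambda+2\beta+2)^\beta(\tau|\mathcal A|)^re^{-\Lambda}\ \le\ O_d(1)\,(r+c_d+2\beta+2)^\beta\,L^{\beta-c_d},$$

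where $L=\ln(3\tau|\mathcal A|)\ge\ln6>1$. This is at most $1/2$ when $c_d$ is large. The size bound follows from $\tau\le\mathrm{TD}_\varepsilon\le|\mathcal S|$. $\square$

The leading constant cannot be improved.

**Theorem 2 (Hardness).** For every fixed $d\ge3$ and $\eta\in(0,1)$, it is NP-hard to approximate $\mathrm{TD}_\varepsilon$ within $(1-\eta)\,r\ln N$. This holds with integer features of polynomial magnitude.

In particular, no randomized polynomial-time teacher achieves this ratio unless $\mathrm{NP}=\mathrm{RP}$. We first construct a covering problem whose gap is $r$ times that of set cover. We then realize it with $2r+1$ features.

### 3.3 A Covering Problem with $r$ Options

**Definition 2 ($r$-way cover).** An instance has a set $Y$ of *choices*, a nonempty set $\mathcal G$ of *tasks*, an integer $m\ge2$, and sets $X(y,g,i)\subseteq[m]$ for $y\in Y$, $g\in\mathcal G$ and $i\in[r]$. A set $Y'\subseteq Y$ *settles* $g$ if

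$$\bigcup_{y\in Y'}X(y,g,i)=[m]\quad\text{for at least one }i\in[r].$$

A *solution* is a set that settles every task.

We reduce from Label Cover. An instance is a bipartite multigraph $(U,V,E)$ with a map $f_e:[R]\to[R]$ on each edge. A labeling $\sigma$ satisfies $e=(u,v)$ if $f_e(\sigma(u))=\sigma(v)$. The *value* is the largest fraction of edges that one labeling satisfies.

**Fact (Dinur and Steurer [7]).** For every constant $c$, it is NP-hard to distinguish Label Cover instances of value $1$ from those of value at most $(\ln n)^{-c}$. Here $n$ is the instance size, so $|E|,R\le n$.

We also need the anti-universal families of Naor, Schulman and Srinivasan [15]. The appendix proves the form used here.

**Lemma 3.** Fix an integer $D\ge2$ and a constant $c>0$. Let $R\le n$ and $k=\lceil c\ln n\rceil$. In time polynomial in $n$ one can construct a family $\mathcal H$ of maps $[R]\to[D]$ with

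$$\ln|\mathcal H|\le \frac{k}{D-1}+o(k)$$

and the following property. For every $Z\subseteq[R]$ with $|Z|\le k$ and every $\kappa:Z\to[D]$, some $h\in\mathcal H$ has $h(a)\ne\kappa(a)$ for all $a\in Z$.

**Construction.** Take a Label Cover instance with $n_0=|E|$ edges, and take $D,k,\mathcal H$ as in Lemma 3.

1. Replace each $u\in U$ by $\deg(u)$ copies. The set $U'$ of all copies has size $n_0$. An *arc* is a pair $(u',e)$ in which $u'$ is a copy of the left endpoint of $e$.
2. A *star* is a sequence $(u_1,e_1),\dots,(u_D,e_D)$ of arcs with a common right endpoint. Repetitions are allowed.
3. A *cut* is a partition of $[R]$ into $r$ consecutive, possibly empty, intervals $I_1,\dots,I_r$.
4. The choices are $Y=U'\times[R]$. The tasks are all pairs of a star and a cut. Identify $[m]$ with $\mathcal H$.
5. For such a task $g$, put $h$ in $X((u',\sigma),g,i)$ if there is $j\in[D]$ with
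$$u_j=u',\qquad f_{e_j}(\sigma)\in I_i,\qquad h(f_{e_j}(\sigma))=j.$$

The cuts supply the factor $r$. A consistent labeling sends all arcs of a star to one label, so its choices work on the same option under every cut. An inconsistent selection is spread over many labels, and some cut divides it evenly among the $r$ options.

**Lemma 4.** Put $K=\lfloor(1-1/D)\,rkn_0/D\rfloor$.

1. If the value is $1$, there is a solution of size $n_0$.
2. If the value is at most $\delta$, where $D^3(rk)^2\delta<1$, there is no solution of size at most $K$.

*Proof.* (1) Let $\sigma$ satisfy every edge, and give each copy the label of its original. Choose $(u',\sigma(u'))$ for all $u'\in U'$. Consider a task whose star has right endpoint $v$, and let $I_i$ contain $\sigma(v)$. For $h\in\mathcal H$ put $j=h(\sigma(v))$. Then $(u_j,\sigma(u_j))$ covers $h$ in option $i$, so the task is settled.

(2) Let $|Y'|\le K$, and put $L(u')=\{\sigma:(u',\sigma)\in Y'\}$.

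Draw a random arc by choosing a uniform edge and then a uniform copy of its left endpoint. That copy is uniform in $U'$. Any labeling of $U'\cup V$ satisfies a random arc with probability at most $\delta$. Indeed, if every original vertex takes the label of a random copy, this probability equals the expected fraction of satisfied edges.

Draw a random star by choosing $v$ as the right endpoint of a random arc, and then choosing $D$ independent arcs conditioned on $v$. Call the star *light* if $\sum_j|L(u_j)|\le rk$. This sum has expectation $D|Y'|/n_0\le(1-1/D)rk$. By Markov's inequality, the star is light with probability at least $1/D$.

Say that positions $j\ne j'$ *clash* if $f_{e_j}(L(u_j))$ and $f_{e_{j'}}(L(u_{j'}))$ intersect. Let $p$ be the probability that two given positions clash and both their lists have size at most $rk$.

To bound $p$, label each $u'$ by a uniform member of $L(u')$. Independently, label each $v$ by drawing an arc $(u',e)$ conditioned on $v$ and applying $f_e$ to a fresh uniform member of $L(u')$. Use arbitrary labels when a list is empty. A random arc is then satisfied with probability at least $p/(rk)^2$, so $p\le(rk)^2\delta$.

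Thus the star is light and has a clash with probability at most $D^2(rk)^2\delta<1/D$. Some star is therefore light and has no clash. For this star, the set

$$Z=\bigcup_j f_{e_j}(L(u_j))$$

has at most $rk$ elements, and each $a\in Z$ comes from a unique position $\kappa(a)$.

Choose a cut with $|Z\cap I_i|\le k$ for all $i$. For each $i$, Lemma 3 gives $h_i\in\mathcal H$ that differs from $\kappa$ everywhere on $Z\cap I_i$. No member of $Y'$ covers $h_i$ in option $i$. Hence the task formed by this star and this cut is not settled. $\square$

### 3.4 From Covering to Teaching

An $r$-way cover instance implicitly asks us to cover $m^r$ tuples per task. Listing these tuples would increase $\ln N$ by the factor we have just gained. The next construction lets the error count recognize them, so that $N$ stays linear in $m$.

**Lemma 5.** Take an $r$-way cover instance and an integer $K\ge1$. Put $G=(K+1)|\mathcal G|$ and $M=|Y|+1$. In time polynomial in the instance size and $K$, one can construct a realizable LBC instance and a tolerance $\varepsilon<1/G$ with

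$$d=2r+1,\qquad |\mathcal S|=M\big((r+1)G+1\big),\qquad|\mathcal A|=rGm+2,$$

such that:

1. a solution $Y'$ gives an $\varepsilon$-teaching set of size $|Y'|+1$;
2. an $\varepsilon$-teaching set of size at most $K$ gives a solution of size at most $K$.

*Proof.* Replace each task by $K+1$ identical copies, and number the resulting tasks $1,\dots,G$. This does not change the solutions.

**The polygon.** Put $W=4rm$ and $J=\{gW+u:g\in[G],\,u\in[m]\}$. Let $P$ be the polygon with vertices $(j,j^2)$ for $j\in J$. For an integer $j$, define the affine function

$$q_j(x,y)=y-2jx+j^2.$$

Every $z\in P$ equals $\mathbb E(\xi,\xi^2)$ for a random variable $\xi$ with values in $J$. Then $q_j(z)=\mathbb E(\xi-j)^2\ge0$. This gives three facts for $z\in P$.

- **(P1)** If $j\ne j'$, then $q_j(z)+q_{j'}(z)\ge1$.
- **(P2)** If $g\ne g'$, then $q_{gW}(z)+q_{g'W}(z)\ge W^2/2>6rm^2$.
- **(P3)** If $u\in[m]$ and $q_{gW+u}(z)\le1/3$, then $q_{gW}(z)\le2/3+2u^2\le3m^2$.

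**The states.** Write $w=(w_0,z_1,\dots,z_r)$ with $z_i\in\mathbb R^2$. We describe a state by a list of strict affine inequalities in $z_1,\dots,z_r$. Multiplying constant terms by $w_0$ turns each one into an inequality $\langle w,\psi\rangle>0$. We add $w_0>0$ to every list.

The target action gets feature $0$, and each listed $\psi$ gives an action with feature $-\psi$. Inequalities are repeated as needed to reach $|\mathcal A|-1$. The states are as follows.

- One *frame* state has the $rGm$ inequalities saying that every $z_i$ lies in the interior of $P$.
- For each $y\in Y$, a *choice* state requires $q_{gW+u}(z_i)>1/3$ for all $g,i$ and all $u\in X(y,g,i)$.
- For each $g\in[G]$ and $i\in[r]$, there are $M$ copies of a *monitor* $(g,i)$. It requires $q_{gW+u}(z_i)>1/3$ for all $u\in[m]$.
- For each $g\in[G]$, there are $M$ copies of a monitor $(g,0)$. It requires $\sum_{i=1}^r q_{gW}(z_i)>3rm^2$.

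Set $\varepsilon=((r+1)M-1)/|\mathcal S|$. The stated sizes follow. After scaling by $3$, all features are integers of polynomial magnitude.

**Realizability.** Let $\bar z$ be the average of the vertices of $P$, which is an interior point. For $\xi$ uniform on $J$ and every $j$,

$$q_j(\bar z)\ge\operatorname{Var}\xi\ge W^2(G^2-1)/12\ge W^2/4>3m^2.$$

So $w^\dagger=(1,\bar z,\dots,\bar z)$ satisfies all the inequalities.

**The bad vectors.** Say that $w$ is *caught at $g$* if the monitors $(g,1),\dots,(g,r)$ all lie in $\mathrm{Err}(w)$.

*Claim.* Suppose $w$ satisfies the frame state. Then $w$ is bad if and only if it is caught at some $g$. In that case, the monitors in $\mathrm{Err}(w)$ are exactly those of $g$.

To prove the claim, scale so that $w_0=1$. For each $i\in\{0,\dots,r\}$, at most one $g$ has $(g,i)\in\mathrm{Err}(w)$. This follows from (P1) for $i\ge1$ and from (P2) for $i=0$.

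If $(g,0)$ and $(g',i)$ both lie in $\mathrm{Err}(w)$ with $i\ge1$, then $q_{gW}(z_i)\le3rm^2$. Also $q_{g'W}(z_i)\le3m^2$ by (P3). Now (P2) forces $g=g'$.

Consequently, if $w$ is not caught, at most $r$ of the indices $0,\dots,r$ have an erring monitor. Then

$$|\mathrm{Err}(w)|\le rM+|Y|=\varepsilon|\mathcal S|.$$

If $w$ is caught at $g$, then (P3) puts $(g,0)$ in $\mathrm{Err}(w)$ as well. Hence $|\mathrm{Err}(w)|\ge(r+1)M>\varepsilon|\mathcal S|$, and no other monitor errs. This proves the claim.

**Part (1).** Demonstrate the frame and the choice states in $Y'$. Suppose a consistent $w$, scaled to $w_0=1$, is bad. By the claim, there are $g$ and $u_1,\dots,u_r$ with $q_{gW+u_i}(z_i)\le1/3$ for all $i$. Since $Y'$ settles $g$, some $u_i$ lies in $X(y,g,i)$ with $y\in Y'$. Then $y\in\mathrm{Err}(w)$, contradicting consistency.

**Part (2).** Let $T$ be an $\varepsilon$-teaching set with $|T|\le K$, and let $Y'$ be its choice states. Suppose $Y'$ leaves a task unsettled. Among the $K+1$ copies of that task, choose one, $g$, with no monitor in $T$.

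For each $i$, pick $u_i\notin\bigcup_{y\in Y'}X(y,g,i)$. Pick $z_i$ in the interior of $P$, close enough to the vertex indexed by $gW+u_i$ that $q_{gW+u_i}(z_i)\le1/3$.

The vector $w=(1,z_1,\dots,z_r)$ satisfies the frame and is caught at $g$. By the claim, it is bad and satisfies every monitor in $T$. By (P1) and the choice of the $u_i$, it also satisfies every choice state in $T$. So $\mathrm{VS}(T)$ contains a bad vector, a contradiction. $\square$

*Proof of Theorem 2.* If $d$ is even, append a feature that is always zero. We may thus assume $d=2r+1$. Fix

$$D=\lceil4/\eta\rceil,\qquad C=4D+2r+5.$$

Take a Label Cover instance of size $n$ whose value is either $1$ or at most $\delta=(\ln n)^{-3}$. We may assume that $n$ is large and $n_0\ge D$, since the other instances can be solved by brute force. Put $k=\lceil CD^2\ln n\rceil$, so that $D^3(rk)^2\delta<1$. Apply Lemma 4, and then Lemma 5 with the same $K$.

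There are at most $n^{2D}$ stars and $(n+1)^{r-1}$ cuts. Also $|Y|\le n^2$ and $K\le n^2$. Hence $N\le mn^C$ for large $n$, and the reduction takes polynomial time. By Lemma 3,

$$\ln N\le\frac k{D-1}+\frac k{D^2}+o(k)\le\frac k{D-2}.$$

If the value is $1$, then $\mathrm{TD}_\varepsilon\le n_0+1$. If the value is at most $\delta$, then

$$\begin{aligned}
\mathrm{TD}_\varepsilon\ \ge\ K+1\ &>\ \Big(1-\frac1D\Big)\frac{rkn_0}D\\
&\ge\ \Big(1-\frac1D\Big)^2\Big(1-\frac2D\Big)(n_0+1)\,r\ln N\\
&\ge\ (1-\eta)(n_0+1)\,r\ln N.
\end{aligned}$$

An approximation within $(1-\eta)\,r\ln N$ would distinguish the two cases. $\square$

We can also judge the learner by its return. Suppose the input includes an acyclic episodic MDP on $(\mathcal S,\mathcal A)$ for which $\pi^\dagger$ is optimal. Now call $w$ bad if some policy that it allows has suboptimal return from the start state.

**Corollary 1 (Teaching for Optimal Return).** Theorems 1 and 2 hold for this objective. Hardness holds even with deterministic transitions and a terminal reward in $\{0,1\}$.

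*Proof.* For the algorithm, list the faces of the arrangement defined by all nonzero differences $\phi(s,a)-\phi(s,b)$. The allowed actions are constant on each face, and backward induction finds the worst return that they permit. So (1) can still be written down in polynomial time. If no vector is bad, return the empty set. Otherwise the proof of Theorem 1 applies unchanged.

For hardness, use the instance of Lemma 5, and designate one copy of each monitor $(g,i)$ with $i\ge1$. An episode first passes through all undesignated states, regardless of the actions taken. It then runs stages $g=1,\dots,G$, where stage $g$ starts at $(g,1)$.

At $(g,i)$, the target action completes the stage. Any other action leads to $(g,i+1)$, or ends the episode with reward $0$ if $i=r$. Completing stage $G$ earns reward $1$.

A vector is now bad exactly when it is caught. The claim in Lemma 5 therefore remains true, and so does the rest of the reduction. $\square$

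## 4 A Worst-Case Instance

The coefficient $r$ also governs the number of demonstrations needed by a teacher with unlimited computing power.

**Theorem 3.** Fix $d\ge3$ and $\varepsilon\in(0,1)$. As $|\mathcal A|\to\infty$, the largest $\mathrm{TD}_\varepsilon$ among realizable instances with $d$ features and $|\mathcal A|$ actions is

$$(1+o(1))\,\Big\lfloor\frac{d-1}2\Big\rfloor\,\frac{\ln|\mathcal A|}{\ln\frac1{1-\varepsilon}}.$$

On every instance, asymptotically this many uniformly random demonstrations succeed with probability $1-o(1)$.

*Proof.* For the upper bound, fix $\eta>0$ and apply Lemma 2 with $\mu$ uniform, $\alpha=\varepsilon$, and

$$t=t_0+\Big\lceil(1+\eta)\,r\ln|\mathcal A|\Big/\ln\tfrac1{1-\varepsilon}\Big\rceil.$$

The failure probability is $O\big((\ln|\mathcal A|)^\beta|\mathcal A|^{-\eta r}\big)$, which tends to zero.

For the lower bound, assume again that $d=2r+1$. Fix $\varepsilon'\in(\varepsilon,1)$ and $\eta\in(0,1)$, and define $\rho$ by $(1-\rho)^r=1-\varepsilon'$. Put $m=\lfloor(|\mathcal A|-2)/r\rfloor$ and $\mathcal S=[M]$, where $M=\lceil\ln^2m\rceil$.

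Choose sets $B_1,\dots,B_m\subseteq\mathcal S$ by including each state in each set independently with probability $\rho$. In the convention of Section 3.4, state $s$ requires $q_j(z_i)>1/3$ for every $i\in[r]$ and every $j$ with $s\in B_j$.

At the average of the points $(j,j^2)$, $j\in[m]$, every $q_j$ is at least $(m^2-1)/12>1/3$. So the instance is realizable. If $w_0=1$ and $z_i=(j_i,j_i^2)$, then

$$\mathrm{Err}(w)=B_{j_1}\cup\dots\cup B_{j_r}.\tag{2}$$

By Hoeffding's inequality, the probability that some $r$ distinct indices give a union of size at most $\varepsilon M$ is at most $m^re^{-2(\varepsilon'-\varepsilon)^2M}=o(1)$.

Put $t=(1-\eta)\ln m\big/\ln\frac1{1-\rho}$. For a fixed $T$ with $|T|\le t$, the number of indices $j$ with $B_j\cap T=\emptyset$ is binomial with mean at least $m^\eta$. For large $m$, Chernoff's bound shows that it is below $r$ with probability at most $e^{-m^\eta/8}$. There are at most $2^M$ sets $T$, so with probability $1-o(1)$ every such $T$ misses at least $r$ of the sets.

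Fix an outcome with both properties. By (2), every $T$ with $|T|\le t$ leaves a bad vector in the version space. Therefore

$$\mathrm{TD}_\varepsilon>(1-\eta)\,r\ln m\Big/\ln\tfrac1{1-\varepsilon'}.$$

Letting $\eta\to0$ and $\varepsilon'\to\varepsilon$ completes the proof. $\square$

## 5 Related Work

Goldman and Kearns [10] connected teaching sets with set cover. Applying greedy set cover to the error sets of Section 3.1 gives ratio $(d-1)\ln N+O_d(1)$. Bharti et al. [2] introduced the LBC model, obtained a dimension-free ratio for $\varepsilon=0$, and embedded set cover in dimension three. That embedding cannot give a leading coefficient above $1$, since greedy set cover achieves it. Error tolerances have been studied for other learners, including probabilistic crowd learners [17] and kernel perceptrons [11]. We know of no earlier sharp approximation threshold for tolerant LBC teaching.

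For $r=1$, Section 3.3 is the set cover reduction of Feige [9], essentially in the form given by Moshkovitz [14] and completed by Dinur and Steurer [7]. Splitting a set evenly by intervals comes from the splitter constructions of [15]. The new steps are using such splits to multiply the hardness gap by $r$, and realizing the resulting problem in dimension $2r+1$ with size linear in $m$.

The algorithm follows the known approach of reweighting and then taking an $\varepsilon$-net [3, 8]. Its analysis adapts bottom-vertex triangulations [5] and the exponential decay argument [1, 4]. We track the leading constant and allow each state to contribute many inequalities, with no general position assumption.

Daniely and Shalev-Shwartz [6] showed that some consistent linear multiclass learners need $\Omega(d\log|\mathcal A|/\varepsilon)$ random examples. Their construction also encodes sets by points in convex position. Theorem 3 gives the leading constant, and its lower bound holds for optimally chosen examples. For two actions and $\varepsilon\to0$, the corresponding results are the lower bounds for halfspace $\varepsilon$-nets [12, 16].

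## 6 Conclusion

The dimension-free guarantee for LBC teaching depends on demanding the exact target in every state. With an error tolerance, or with return as the goal, the threshold becomes $\lfloor(d-1)/2\rfloor\ln(|\mathcal S||\mathcal A|)$. Its coefficient is the exponent in the Upper Bound Theorem for polytopes. Our hard instances have a growing number of actions and a tolerance that tends to zero. We do not determine the threshold when either is held constant.

## 7 Appendix

### 7.1 Proof of Lemma 1

The surface $\|w\|_1=1$ is a union of $2^d$ simplices $\Omega$ of dimension $d-1$. Put

$$P_\Omega(T)=\{w\in\Omega:\langle w,\psi_{sb}\rangle\ge0\text{ for all }s\in T,\ b\ne\pi^\dagger(s)\}.$$

Fix a linear functional $\lambda$ that takes distinct values on the finitely many vertices of all these polytopes. Each nonempty face $F$ then has a unique $\lambda$-minimizer $v(F)$.

A *flag* of a $(d-1)$-dimensional polytope is a chain of faces $F_0\subset\dots\subset F_{d-1}$ with $\dim F_i=i$. Let $\mathcal C(T)$ consist of the tuples $(v(F_0),\dots,v(F_{d-1}))$, over all flags of all those $P_\Omega(T)$ that have dimension $d-1$.

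**Part 1.** Every vector in such a tuple lies in $P_\Omega(T)$, so $\mathrm{Conf}(c)\cap T=\emptyset$.

The convex hulls of the tuples cover each $(d-1)$-dimensional $P_\Omega(T)$. This follows by induction on dimension, since every point of a positive-dimensional face $F$ lies on a segment from $v(F)$ to a facet of $F$.

Now let $w\in\mathrm{VS}(T)$. For small $\gamma>0$, the vector $w'=w-\gamma w^\dagger$ is still in $\mathrm{VS}(T)$, and so is nonzero. Every $s\in\mathrm{Err}(w)$ has $\langle w',\psi_{sb}\rangle<0$ for some $b$.

Scale $w'$ to lie in some $\Omega$. The polytope $P_\Omega(T)$ contains a neighborhood of $w'$ in $\Omega$, so it has dimension $d-1$. Hence $w'$ lies in the convex hull of some $c\in\mathcal C(T)$. A linear function that is negative at $w'$ is negative at some vector of $c$. Thus $\mathrm{Err}(w)\subseteq\mathrm{Conf}(c)$.

**Part 2.** A $(d-1)$-dimensional $P_\Omega(T)$ has $f\le d+|T||\mathcal A|$ facets. Its polar has $f$ vertices and the same number of flags. Triangulate the boundary of the polar without adding vertices.

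The Upper Bound Theorem [13, 18] implies that a simplicial $(d-2)$-sphere on $f$ vertices has $O_d(f^{\lfloor(d-1)/2\rfloor})$ maximal simplices. The triangulation therefore has $O_d(f^r)$ maximal chains of simplices.

Given a flag of the polar, successively choose an $i$-simplex inside its $i$-dimensional face that contains the preceding simplex, for $i=0,\dots,d-2$. The affine hulls of these simplices recover the flag. Hence there are $O_d(f^r)$ flags.

**Part 3.** Let $c$ come from a flag $(F_i)$ of $P_\Omega(T)$. For each $i$, choose $d-1-i$ defining inequalities that are tight on $F_i$ and whose equalities cut out $\operatorname{aff}F_i$ within $\operatorname{aff}\Omega$. By linear programming duality and Carathéodory's theorem, at most $i$ further inequalities suffice to make $v(F_i)$ a minimizer of $\lambda$ on $\operatorname{aff}F_i$ subject to them.

For each chosen inequality that does not belong to $\Omega$, put into $T_0$ one state of $T$ that supplies it. Add one arbitrary state of $T$. Then $1\le|T_0|\le d(d-1)+1\le\beta$.

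Let $T_0\subseteq T'\subseteq T$. The set $F_i'=P_\Omega(T')\cap\operatorname{aff}F_i$ is a face of $P_\Omega(T')$, because it is obtained by making valid inequalities tight. It contains $F_i$, so it has dimension $i$. Its $\lambda$-minimizer is still $v(F_i)$. Thus $(F_i')$ is a flag that produces $c$. $\square$

### 7.2 Proof of Lemma 3

We follow the method of [15] and assume that $n$ is large. Put $Q=k^4$, $\ell=\lceil\sqrt k\rceil$ and $\theta=1-1/D$. A map *avoids* a partial assignment if it disagrees with it at every assigned position.

First we build a family $\mathcal B$ of maps $\{0,\dots,Q-1\}\to[D]$ such that every partial assignment of size at most $\ell$ is avoided by some member. There are at most $(QD+1)^\ell=e^{o(k)}$ such assignments. A random map avoids each with probability at least $\theta^\ell$. By conditional expectations, we can repeatedly find a map that avoids at least this fraction of those remaining. In time $e^{o(k)}$ this gives

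$$|\mathcal B|\le\theta^{-\ell}\big(\ell\ln(QD+1)+1\big).$$

A member of $\mathcal H$ is specified by a prime $p<Q$, a partition of $\{0,\dots,Q-1\}$ into $\ell$ possibly empty intervals, and a member of $\mathcal B$ for each interval. On input $a$, it applies to $a\bmod p$ the map belonging to the interval that contains $a\bmod p$. Therefore

$$|\mathcal H|\le Q\,(Q+1)^\ell\,|\mathcal B|^\ell\le\theta^{-k}e^{o(k)}.$$

Since $\ln(1/\theta)\le1/(D-1)$, the size and time bounds follow.

Finally, take $Z$ and $\kappa$. The product of the positive differences between elements of $Z$ has at most $k^2\log_2R=O(k^3)$ prime factors. There are $\Omega(k^4/\ln k)$ primes below $Q$, so reduction modulo one of them is injective on $Z$. Split $\{0,\dots,Q-1\}$ into $\ell$ intervals that each contain at most $\ell$ residues of elements of $Z$. On each interval, choose a member of $\mathcal B$ that avoids the assignment induced by $\kappa$. The resulting $h\in\mathcal H$ avoids $\kappa$. $\square$
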